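\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dv}{{\bf D}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator\E{\mathbb E}
\let\P\relax
\DeclareMathOperator\P{\mathbb P}
\DeclareMathOperator{\sing}{sing}

\begin{document}

\title{Training-Conditional Coverage for Uniformly Stable Learning Algorithms on Ergodic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Full-conformal, jackknife+, and CV+ regions built on a stable algorithm have training-conditional coverage when the samples are i.i.d. Pournaderi and Xiang [2024] derived such guarantees from uniform stability by a concentration argument. In this paper, we determine how much stability is needed to replace independence by ergodicity. For every stationary ergodic process that has a density given its past, and every algorithm with uniform stability $O(1/n)$, the training-conditional coverage of all three methods converges almost surely to the nominal level. The long-run forecasting coverage and the next-step coverage probability have the same limit. No mixing condition, parametric model, or inflation is needed. The order $1/n$ is exact: for any larger order there is a process with bounded predictive densities on which the coverage comes arbitrarily close to zero infinitely often. We also give a necessary and sufficient condition on the process for validity on held-out blocks under every vanishing stability rate. It holds for the standard long-memory Gaussian models.
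\end{abstract}

\section{Introduction and Problem Formulation}

Conformal prediction turns a regression algorithm into prediction regions whose coverage is guaranteed for exchangeable data~\cite{vgs}. Let $Z_t=(X_t,Y_t)\in\Zc=\Xc\times\Yc$ be observations with a common law $P$, let $\Dv_n=(Z_1,\dots,Z_n)$, and let $\hat C_{\Dv_n}(x)$ be a region of nominal level $1-\alpha\in(0,1)$. Its \emph{training-conditional} miscoverage rate is
\[
P_e(\Dv_n):=P\big(\{(x,y):y\notin \hat C_{\Dv_n}(x)\}\big).
\]
For i.i.d.\ data, this rate is controlled for the split-conformal method~\cite{vovk12}. It need not be controlled for the full-conformal and jackknife+ methods~\cite{bian}, but it is if the algorithm is stable~\cite{liang,px}.

Pournaderi and Xiang~\cite{px} remark that i.i.d.\ samples are ergodic and well concentrated in addition to being exchangeable. Their proofs rest on concentration and use no permutation argument. They assume \emph{uniform stability}: changing one of $n$ training points moves the predictor by at most $c_n$ in the supremum norm. Regularized kernel methods achieve $c_n=O(1/n)$~\cite{be}. This raises the question of whether uniform stability allows independence and exchangeability to be dropped altogether, leaving ergodicity. A positive answer would justify the unmodified methods on time series, including series with long memory.

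We therefore let $(Z_t)_{t\in\mathbb Z}$ be stationary and ergodic, and ask for three guarantees:
\begin{align}
P_e(\Dv_n)&\to\alpha\quad\text{a.s.},\label{g1}\\
\frac1N\sum_{n=1}^N\ind\{Y_{n+1}\notin\hat C_{\Dv_n}(X_{n+1})\}&\to\alpha\quad\text{a.s.},\label{g2}\\
\P\big(Y_{n+1}\notin\hat C_{\Dv_n}(X_{n+1})\big)&\to\alpha.\label{g3}
\end{align}
The first concerns a fresh draw from the stationary law. The other two concern the actual next observation, which depends on the training data.

We obtain three results. First, all three guarantees hold when $c_n=O(1/n)$ and the process has predictive densities (Theorem~\ref{t1}). Second, the order $1/n$ cannot be relaxed by any unbounded factor, and the density condition cannot be dropped (Theorem~\ref{t2}). This threshold has no counterpart for i.i.d.\ data, where any vanishing stability rate gives asymptotic coverage. Third, we characterize the ergodic processes on which every vanishing rate gives coverage on held-out blocks (Theorem~\ref{t3}).

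\section{Background and Related Work}

\subsection{Full-Conformal}
Let $\hat\mu_D:\Xc\to\Real$ be the predictor trained on a tuple $D=((x_i,y_i))_{i\in[n]}$. For a list $A$ of $n$ numbers, write $\hat q^+_\alpha(A)$ and $\hat q^-_\alpha(A)$ for its order statistics of ranks $\lceil(1-\alpha)(n+1)\rceil$ and $\lfloor\alpha(n+1)\rfloor$. They equal $+\infty$ and $-\infty$ if the rank is out of range. Let $\hat\mu^{x,y}$ be trained on $D$ followed by $(x,y)$. The full-conformal region $\hat C_D(x)$ consists of the $y\in\Yc$ with
\[
|y-\hat\mu^{x,y}(x)|\le \hat q^+_\alpha\big(\{|y_i-\hat\mu^{x,y}(x_i)|\}_{i\in[n]}\big).
\]

\subsection{Jackknife+ and CV+}
Partition $[n]$ into folds of size at most $m_n<n$. Let $\hat\mu^{-i}$ be trained without the fold of $i$, and let
\[
A^\pm(x)=\{\hat\mu^{-i}(x)\pm|y_i-\hat\mu^{-i}(x_i)|\}_{i\in[n]}.
\]
The CV+ interval is $\hat C_D(x)=[\hat q^-_\alpha(A^-(x)),\hat q^+_\alpha(A^+(x))]$, and jackknife+ is the case $m_n=1$~\cite{jack}.

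\subsection{Training-Conditional Coverage for Independent Data}
Liang and Barber~\cite{liang} control $P_e$ through $(m,n)$-stability. For jackknife+, the relevant parameter is
\[
\psi^{\rm out}_{m,n}=\E|\hat\mu_{\Dv_n}(X)-\hat\mu_{\Dv_{n+m}}(X)|,
\]
where $X$ is an independent test covariate. Related average stability conditions are used in~\cite{sl,als,amann}. The bounds of~\cite{px} have order $n^{-1/2}$ when $c_n=O(1/n)$, under a finite-dimensional bi-Lipschitz parametrization and a bounded residual density. All of these results assume independent samples.

\subsection{Dependent Data}
Chernozhukov et al.~\cite{cwz} prove approximate marginal validity when the fitted score is close to an oracle score with an ergodic empirical distribution. The split-conformal method has been analyzed under $\beta$-mixing~\cite{oliveira,bp}, and under functional dependence conditions or Gaussian long memory~\cite{zhai}. Jiang et al.~\cite{lwo} adapt the jackknife to time series by leaving out a window. Adaptive methods enforce~\eqref{g2} by changing the level in response to past errors~\cite{aci}. We keep both the methods and the level unchanged, and we do not assume that the predictor converges.

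In learning theory, stability bounds are available under $\varphi$- and $\beta$-mixing~\cite{mohri}. Under ergodicity alone, a fixed VC class obeys the uniform law of large numbers~\cite{adams}, and support vector machines are consistent for a regularization schedule that depends on the process~\cite{shs}. Neither of the last two results covers a general stable algorithm, whose outputs need not lie in a small class.

\section{Conditional Coverage Guarantees}

Throughout, $(Z_t)$ is stationary and ergodic, $\Xc$ is a standard Borel space, $\Yc\subseteq\Real$ is Borel, and $(D,x)\mapsto\hat\mu_D(x)$ is measurable. The algorithm need not be symmetric. We write $\Lc$ for a law, $Z_{s:t}$ for $(Z_s,\dots,Z_t)$, and $\|Q-P\|_\TV=\sup_A|Q(A)-P(A)|$.

\smallskip
\begin{assumption}[Uniform stability]\label{a1}
There is a nonincreasing sequence $c_n\to0$ such that, for $n\ge2$,
\[
\|\hat\mu_D-\hat\mu_{D'}\|_\infty\le c_n/2
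\]
whenever $D\in\Zc^n$ and $D'$ is $D$ with one entry deleted.
\end{assumption}
\smallskip

For CV+ we always assume $m_nc_{n-m_n}\to0$. If $c_n=O(1/n)$, this allows any $m_n=o(n)$.

\smallskip
\begin{assumption}[Continuity]\label{a2}
The conditional law of $Y_0$ given $X_0$ almost surely has no atoms.
\end{assumption}
\smallskip

For random elements $U,V$, let $\sing(U;V)$ be the mass of the part of $\Lc(U,V)$ that is singular with respect to $\Lc(U)\otimes\Lc(V)$. Equivalently, it is the largest probability with which $(U,V)$ falls in a null set of the product law. It is at most the total variation distance between the two laws, and it does not increase when $U$ and $V$ are replaced by functions of themselves. We will also use the following fact.

\smallskip
\begin{remark}\label{r1}
Suppose that the law of $(U,V)$, restricted to an event of probability $1-\eps$, has a density $p$ with respect to $\nu\otimes\Lc(V)$ for some $\sigma$-finite $\nu$. Then $\sing(U;V)\le\eps$. Indeed, let $\bar p(u)=\E p(u,V)$. The restricted law is absolutely continuous with respect to $\bar p\nu\otimes\Lc(V)$, and $\bar p\nu\le\Lc(U)$.
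\end{remark}

\smallskip
\begin{assumption}[Nonsingular prediction]\label{a3}
As $k\to\infty$,
\[
\tau_k:=\sup_{b\ge1}\ \sing(Z_{1:b};Z_{\le-k})\to0 .
\]
\end{assumption}
\smallskip

This assumption does not ask the dependence to decay. Let $Z_t$ be a fixed function of $W_{t-p:t}$, where $W$ is stationary and $\Lc(W_1\mid W_{\le0})$ has a density with respect to a fixed $\sigma$-finite measure. The chain rule and Remark~\ref{r1} give $\tau_k=0$ for $k\ge p$. This covers regression on lagged values in causal ARMA, GARCH, and fractional ARIMA models whose innovations have a density. The density need not be bounded, smooth, or positive. Every $\beta$-mixing process also satisfies the assumption, since $\tau_k$ is at most the mixing coefficient.

\smallskip
\begin{theorem}[Ergodic data]\label{t1}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, together with one of the following conditions:
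\begin{itemize}
\item[(a)] $c_n=O(1/n)$;
\item[(b)] the predictors lie in a separable reproducing kernel Hilbert space $\Hc$ with a measurable kernel bounded by one, and $\sup_{D\in\Zc^n}\|\hat\mu_D\|_\Hc=o(\sqrt n)$.
\end{itemize}
Then the full-conformal, jackknife+, and CV+ regions satisfy \eqref{g1}, \eqref{g2}, and~\eqref{g3}.
\end{theorem}
\smallskip

To prove this, we alter a small fraction of the data and compare the resulting law with a mixture of laws having independent blocks. The likelihood ratio between the two grows at an arbitrarily small exponential rate. Under (a) or (b), the bad event has exponentially small probability for independent blocks, so it remains negligible after the change of measure. The next result shows that the order $1/n$ is not an artifact of this proof.

\smallskip
\begin{theorem}[Sharpness]\label{t2}
The following hold for each of the three methods.
\begin{itemize}
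\item[(a)] Let $c_n\downarrow0$ and $\limsup_n nc_n=\infty$. There are a stationary ergodic process in $\Real\times[0,1]$ satisfying Assumptions~\ref{a2} and~\ref{a3}, and a symmetric algorithm satisfying Assumption~\ref{a1} with this $c_n$, for which the left sides of \eqref{g1}--\eqref{g3} have limit superior $1$ (almost surely, for the first two). Moreover, $\Lc(Z_1\mid Z_{\le0})$ has a Lebesgue density bounded by one, and $\psi^{\rm out}_{m,n}\le2^{1-n}$ for all $m,n$.
\item[(b)] There are a stationary ergodic process satisfying Assumption~\ref{a2}, and a symmetric algorithm with $c_n=O(1/n)$, for which the left sides of \eqref{g1}--\eqref{g3} converge to $1$.
\end{itemize}
\end{theorem}
\smallskip

Thus a stability rate $c_n$ guarantees coverage on all ergodic processes satisfying Assumptions~\ref{a2} and~\ref{a3} \emph{if and only if} $c_n=O(1/n)$. Out-of-sample $(m,n)$-stability cannot take its place, even at an exponential rate.

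\smallskip
\begin{remark}
The same threshold governs generalization. The proof of Theorem~\ref{t1}(a) shows that, under Assumption~\ref{a3}, the gap between training and population risk vanishes almost surely for every bounded loss with uniform stability $O(1/n)$. In Theorem~\ref{t2}(a), the gap for the absolute loss has limit superior at least $1/4$.
\end{remark}
\smallskip

We now ask which processes tolerate an arbitrary vanishing rate. A \emph{layout} is an interval of $n+h_n$ consecutive times containing a test block $H_n$ of $h_n$ consecutive times. In this setting, $\Dv_n$ denotes the other $n$ observations, in time order. A test block at the right end corresponds to forecasting, and one in the interior corresponds to filling a gap. Define the two-sided coefficient
\[
\sigma_k:=\sing\big(X_0;(Z_t)_{|t|>k}\big).
\]

\begin{theorem}[Arbitrary stability rates]\label{t3}
Under Assumption~\ref{a2}, the following are equivalent for each of the three methods.
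\begin{itemize}
\item[(i)] $\sigma_k\to0$.
\item[(ii)] For every algorithm satisfying Assumption~\ref{a1} and every sequence of layouts with $h_n\to\infty$, both $P_e(\Dv_n)$ and
\[
\frac1{h_n}\sum_{t\in H_n}\ind\{Y_t\notin\hat C_{\Dv_n}(X_t)\}
\]
converge to $\alpha$ in probability.
\end{itemize}
\end{theorem}
\smallskip

Condition (i) holds for $\beta$-mixing processes. By Remark~\ref{r1}, it also holds if $\Xc$ is countable, or if the observations are independent given a hidden process and the conditional laws of $X_0$ have densities with respect to a fixed $\sigma$-finite measure. The hidden process may have arbitrarily long memory. The condition fails when the distant past and future together determine a continuous covariate, a form of the bilateral determinism studied in~\cite{ow}.

\section{Coverage for Kernel Methods and Gaussian Series}

We now evaluate the conditions in standard models. Ridge regression with bounded data and a fixed penalty has $c_n=O(1/n)$~\cite{be}, so Theorem~\ref{t1}(a) applies to the main example of~\cite{px}. Condition (b) allows the penalty to vanish. Consider
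\[
\hat\mu_D=\arg\min_{\mu\in\Hc}\ \frac1n\sum_{i=1}^nL(\mu(x_i),y_i)+n^{-\theta}\|\mu\|_\Hc^2,
\]
where $0\le\theta<1$. Let $L\ge0$ be convex and uniformly Lipschitz in its first argument, with $L(0,\cdot)$ bounded. Comparison with $\mu=0$ gives $\|\hat\mu_D\|_\Hc=O(n^{\theta/2})=o(\sqrt n)$.

To check stability, multiply the objective by $n$, so that the penalty weight is $\Lambda_n=n^{1-\theta}$. By strong convexity, deleting one term moves the minimizer by $O(1/\Lambda_n)$. Replacing $\Lambda_n$ by $\Lambda_{n-1}$ moves it by at most $(1-\Lambda_{n-1}/\Lambda_n)\,O(n^{\theta/2})$. Hence $c_n=O(n^{\theta-1})$, and \eqref{g1}--\eqref{g3} hold for every $\theta<1$ under Assumptions~\ref{a2} and~\ref{a3}. The schedule does not have to be adapted to the dependence.

For Gaussian series, Theorem~\ref{t3} becomes a spectral criterion.

\smallskip
\begin{corollary}[Gaussian series]\label{c1}
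Let $W$ be a centered stationary Gaussian sequence with a nonzero spectral density $\phi$. Let $Y_t=W_t$ and $X_t=W_{t-p:t-1}$, where $p\ge1$. Then statement (ii) of Theorem~\ref{t3} holds if and only if $\int|T|^2/\phi<\infty$ for some nonzero trigonometric polynomial $T$.
\end{corollary}
\smallskip

Fractional Gaussian noise with any Hurst index in $(0,1)$ satisfies the criterion with $T=1$. So do stationary invertible Gaussian fractional ARIMA models. On these series all three methods are valid for every uniformly stable algorithm, although the long-memory members are not strongly mixing.

In contrast, let $\phi(\lambda)=\exp(-|\lambda|^{-1/2})$ on $[-\pi,\pi]$. Since $\log\phi$ is integrable, the one-step prediction variance is positive, and Theorem~\ref{t1} applies. However, $\phi$ has a zero of infinite order, so the criterion fails.

\section{Conclusion}
For ergodic processes with predictive densities, uniform stability of order $1/n$ is exactly what is needed to guarantee full-conformal, jackknife+, and CV+ coverage. All slower rates suffice on held-out blocks precisely when the covariate is asymptotically nonsingular given the distant past and future.

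These guarantees are asymptotic, and no rate holds uniformly over the processes considered. For example, take $\hat\mu\equiv0$, and let $Y_t$ be uniform on $[0,1]$ or on $[1,2]$ according to a symmetric two-state Markov chain. For given $n\ge1/\alpha$, a small enough switching probability gives $P_e(\Dv_n)\ge1/2$ with probability nearly $1/2$ or more. Also, although Assumption~\ref{a3} cannot be removed from Theorem~\ref{t1}, we do not claim that it is necessary for each process. An exact description of the processes that tolerate the rate $1/n$ remains open.

\newpage
\appendices
\onecolumn

\section{Reduction to Stable Test Functions}
Assumptions~\ref{a1} and~\ref{a2} are in force in this appendix. For $z=(x,y)$ and $D=(z_1,\dots,z_n)$, let
\[
s_D(z)=|y-\hat\mu_D(x)|,\qquad \hat q_D=\hat q_\alpha^+\big(\{s_D(z_i)\}_{i\in[n]}\big).
\]
The first lemma is the usual comparison with the band formed from in-sample residuals; see~\cite{jack,px,amann} for similar arguments.

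\smallskip
\begin{lemma}\label{l1}
For each of the three methods, there is a deterministic sequence $\rho_n\to0$ such that, for all $D\in\Zc^n$ and $z\in\Zc$,
\[
s_D(z)\le\hat q_D-\rho_n\quad\Longrightarrow\quad y\in\hat C_D(x)\quad\Longrightarrow\quad s_D(z)\le\hat q_D+\rho_n .
\]
\end{lemma}
\begin{IEEEproof}
For full-conformal, replacing $\hat\mu^{x,y}$ by $\hat\mu_D$ moves each side of the defining inequality by at most $c_{n+1}/2$. So $\rho_n=c_{n+1}$ works. For CV+, let $\rho_n=m_nc_{n-m_n}$. Then $\|\hat\mu^{-i}-\hat\mu_D\|_\infty\le\rho_n/2$, and the $i$th element of $A^\pm(x)$ is within $\rho_n$ of $\hat\mu_D(x)\pm s_D(z_i)$. The two ranks in the definition sum to $n+1$, so the endpoints are within $\rho_n$ of $\hat\mu_D(x)\pm\hat q_D$.
\end{IEEEproof}
\smallskip

Let $\omega(\gamma)=\E\sup_a\P(|Y_0-a|\le\gamma\mid X_0)$. A continuous distribution function is uniformly continuous, so $\omega(\gamma)\to0$ as $\gamma\to0$ by bounded convergence. For all $D$ and $t$,
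\begin{equation}\label{anti}
P(|s_D-t|\le\gamma)\le2\omega(\gamma).
\end{equation}
Fix $0<\eta<\min(\alpha,1-\alpha)$, and fix $\gamma>0$ with $2\omega(3\gamma)<\eta/4$. For $u\in(0,1)$, let $q_u(D)$ be the smallest $t$ with $P(s_D>t)=u$. With $\chi(v)=\min\{1,v_+\}$, define
\[
f_u(D,z)=\chi\Big(\frac{s_D(z)-q_u(D)}\gamma\Big),\qquad Pf_u(D)=\int f_u(D,z)\,P(dz),\qquad
\Delta_u(D)=\frac1n\sum_{i=1}^nf_u(D,z_i)-Pf_u(D).
\]
By~\eqref{anti},
\begin{equation}\label{mean}
u-\eta/4\le Pf_u(D)\le u .
\end{equation}
Also, $|q_u(D)-q_u(D')|\le\|\hat\mu_D-\hat\mu_{D'}\|_\infty$. Hence deleting an entry of $D\in\Zc^n$ changes $f_u(D,z)$ by at most $c_n/\gamma$, and replacing an entry changes it by at most
\[
\beta_n:=2c_n/\gamma .
\]

\begin{lemma}\label{l2}
For all large $n$, every $D\in\Zc^n$ with $|\Delta_{\alpha+\eta/2}(D)|\le\eta/8$ and $|\Delta_{\alpha-\eta/2}(D)|\le\eta/8$ satisfies
\begin{equation}\label{sand}
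f_{\alpha-\eta}(D,z)\le\ind\{y\notin\hat C_D(x)\}\le f_{\alpha+\eta}(D,z)\qquad\text{for all }z\in\Zc .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $n$ so large that $\rho_n\le\gamma$ and $1/n<\eta/4$. By~\eqref{anti}, quantiles whose levels differ by $\eta/2$ are more than $3\gamma$ apart.

By~\eqref{mean}, the fraction of training scores above $q_{\alpha+\eta/2}$ is at least $\alpha+\eta/8$. The fraction above $\hat q_D$ is at most $\alpha$. Thus $\hat q_D>q_{\alpha+\eta/2}>q_{\alpha+\eta}+3\gamma$. If $y\notin\hat C_D(x)$, Lemma~\ref{l1} gives $s_D(z)>q_{\alpha+\eta}+\gamma$, so $f_{\alpha+\eta}(D,z)=1$.

Similarly, the fraction of training scores that are at least $q_{\alpha-\eta/2}+\gamma$ is at most $\alpha-3\eta/8$. The fraction that are at least $\hat q_D$ is at least $\alpha-1/n$. Thus $\hat q_D<q_{\alpha-\eta/2}+\gamma<q_{\alpha-\eta}-2\gamma$. If $f_{\alpha-\eta}(D,z)>0$, then $s_D(z)>\hat q_D+\rho_n$, so $y\notin\hat C_D(x)$.
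\end{IEEEproof}

\section{Proof for Ergodic Data}
The main step is Lemma~\ref{l3}, which transfers laws of large numbers from independent blocks to the ergodic process. Its Markov approximation of the likelihood follows the proofs of the Shannon--McMillan--Breiman theorem in~\cite{barron,algoet}. Trading a small entropy rate against Hamming concentration is an idea of Marton~\cite{marton}. Lemma~\ref{l4} averages predictive densities, as is done in density estimation from ergodic samples~\cite{gyorfi}. Besides the ergodic theorem, we use two standard results.
\begin{itemize}
\item \emph{McDiarmid's inequality}~\cite{mcd}. If a function of $m$ independent variables changes by at most $c$ when one variable is changed, then it deviates from its mean by more than $\eps$ with probability at most $2\exp(-2\eps^2/(mc^2))$.
\item \emph{Dobrushin's theorem}~\cite[Ch.~5]{gray}. Relative entropy, and in particular mutual information, is the supremum of its values over finite partitions taken from any algebra that generates the $\sigma$-field.
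\end{itemize}

Call a law $Q$ on $\Zc^n$ an \emph{$\ell$-block law} if the consecutive blocks of $\ell$ coordinates are independent under $Q$. The last block may be shorter, and the blocks need not be identically distributed. Let $\bar Q$ denote the average of the one-coordinate marginals of $Q$.

\smallskip
\begin{lemma}\label{l3}
Suppose that Assumption~\ref{a3} holds. Let $\Phi_n:\Zc^n\to[-1,1]$ be measurable functions that change by at most $C/n$ when one coordinate is changed, where $C>0$. Suppose that, for each fixed $\ell$,
\begin{equation}\label{hyp}
\Big|\int\Phi_n\,dQ\Big|\le\|\bar Q-P\|_\TV+o(1)\qquad\text{uniformly over $\ell$-block laws }Q.
\end{equation}
Then $\Phi_n(Z_{1:n})\to0$ almost surely.
\end{lemma}
\begin{IEEEproof}
Fix $\eps>0$. Choose $k$ with $\tau_k\le\eps$, and then $\ell>k$ with $k/\ell\le\eps$.

\emph{Step 1: Bounding the predictive density.} For $j\in\mathbb Z$, let
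\[
B_j=Z_{(j-1)\ell+k+1:j\ell},\qquad V_j=Z_{\le(j-1)\ell}.
\]
Then $\sing(B_1;V_1)\le\eps$. Remove the singular part of $\Lc(B_1,V_1)$ and the set where its density is large. This gives a set $G$ and a constant $M$ such that $\P((B_1,V_1)\notin G)\le2\eps$, and such that $\Lc(B_1,V_1)\le M\,\Lc(B_1)\otimes\Lc(V_1)$ on $G$.

Fix $z_*\in\Zc$. If $(B_j,V_j)\in G$, let $U_j\in\Zc^\ell$ consist of $k$ copies of $z_*$ followed by $B_j$. Otherwise, let $U_j$ consist of $\ell$ copies of $z_*$. Let $(\tilde Z_t)$ be the concatenation of the $U_j$. Then
\begin{equation}\label{dom}
\Lc(U_1,V_1)\le\nu\otimes\Lc(V_1),\qquad\text{where }\ \nu=M\,\Lc(z_*,\dots,z_*,B_1)+\delta_{(z_*,\dots,z_*)}.
\end{equation}
The measure $\nu$ has mass $M+1$, and $U_{\le0}$ is a function of $V_1$.

The shift by $\ell$ steps need not be ergodic. However, every non-null event invariant under it has probability at least $1/\ell$, because the union of its $\ell$ translates is invariant under the unit shift. So the invariant $\sigma$-field is generated, up to null sets, by at most $\ell$ atoms. Each atom agrees almost surely with an event in $\sigma(V_1)$, as one sees by approximating it with cylinder events and shifting these into the past.

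Fix an atom, and let $\P'$ be $\P$ conditioned on it. Under $\P'$, the sequence $(U_j)$ is stationary and ergodic, and~\eqref{dom} still holds with the same $\nu$. Its mutual information under $\P'$ therefore satisfies
\[
I:=I(U_1;U_{\le0})\le\log(M+1)<\infty .
\]
Let $\pi$ be the law of $U_1$ under $\P'$, and let $d=\ell^{-1}\sum_{t=1}^\ell\P'(\tilde Z_t\ne Z_t)$. The average of $d$ over the atoms, weighted by their probabilities, is at most $3\eps$. Comparing the ergodic theorems for the two shifts shows that the laws of $Z_1,\dots,Z_\ell$ under $\P'$ average to $P$. Thus
\begin{equation}\label{edit}
\|\bar\pi-P\|_\TV\le d,\qquad\qquad \frac1n\#\{t\in[n]:\tilde Z_t\ne Z_t\}\to d\quad\P'\text{-a.s.}
\end{equation}

\emph{Step 2: Finite labels carry almost all of the dependence.} Let $\kappa=\eps^2/(4C^2)$. By Dobrushin's theorem, there are a finite-valued measurable map $a$ on $\Zc^\ell$ and an integer $R$ such that the labels $A_j=a(U_j)$ satisfy
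\[
I':=I(A_1;A_{1-R:0})>I-\kappa .
\]
We may assume that every label has positive probability. Let $r$ be the density of the law of $(U_1,U_{\le0})$ with respect to the product of its marginals. Let $r'$ be the corresponding density for $(A_1,A_{1-R:0})$, set equal to one on label histories of probability zero. Define
\[
L_m=\prod_{j=1}^mr(U_j,U_{<j}),\qquad L'_m=\prod_{j=1}^mr'(A_j,A_{j-R:j-1}).
\]
The logarithms of the factors are integrable, with means $I$ and $I'$. By the ergodic theorem, $m^{-1}\log(L_m/L_m')\to I-I'$. Hence
\begin{equation}\label{lr}
L_m\le e^{\kappa m}L'_m\qquad\text{for all large }m,\quad\P'\text{-a.s.}
\end{equation}
Given $U_{\le0}$, the function $L_m$ is the conditional density of $U_{1:m}$ with respect to $\pi^{\otimes m}$. The function $L'_m$ is also a probability density with respect to $\pi^{\otimes m}$, and it depends on $U_{1:m}$ only through the labels. So $L'_m\,\pi^{\otimes m}$ is a mixture of the product laws
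\[
Q_{\bf a}=\bigotimes_{j=1}^m\pi(\,\cdot\mid a=a_j),\qquad{\bf a}=(a_1,\dots,a_m).
\]

\emph{Step 3: Change of measure.} For $n\ge\ell$, let $m=\lceil n/\ell\rceil$. View $\Phi_n$ as a function of ${\bf u}\in(\Zc^\ell)^m$ that ignores the coordinates after the $n$th. Changing one block changes it by at most $C\ell/n\le2C/m$. Let
\[
E_n=\Big\{{\bf u}:\Big|\Phi_n({\bf u})-\int\Phi_n\,dQ_{(a(u_1),\dots,a(u_m))}\Big|>\eps\Big\}.
\]
The labels are constant under $Q_{\bf a}$, so McDiarmid's inequality gives $Q_{\bf a}(E_n)\le2e^{-2\kappa m}$ for every $\bf a$. Therefore
\[
\P'\big(U_{1:m}\in E_n,\ L_m\le e^{\kappa m}L_m'\ \big|\ U_{\le0}\big)\le e^{\kappa m}\int_{E_n}L'_m\,d\pi^{\otimes m}\le2e^{-\kappa m}.
\]
This is summable in $n$. By the Borel--Cantelli lemma and~\eqref{lr}, $\P'$-almost surely $U_{1:m}\notin E_n$ for all large $n$.

Let $Q^{(n)}$ be the law of the first $n$ coordinates under $Q_{A_{1:m}}$. It is an $\ell$-block law. The frequencies of the finitely many labels converge to their probabilities, so $\|\bar Q^{(n)}-\bar\pi\|_\TV\to0$. By~\eqref{hyp} and~\eqref{edit},
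\[
\limsup_n\Big|\int\Phi_n\,dQ^{(n)}\Big|\le d,\qquad\limsup_n|\Phi_n(Z_{1:n})-\Phi_n(\tilde Z_{1:n})|\le Cd .
\]
Hence $\limsup_n|\Phi_n(Z_{1:n})|\le\eps+(C+1)d$ almost surely under $\P'$. Averaging over the atoms gives $\E\limsup_n|\Phi_n(Z_{1:n})|\le(3C+4)\eps$, and $\eps$ is arbitrary.
\end{IEEEproof}

\smallskip
\begin{lemma}\label{l4}
Under Assumptions~\ref{a1}--\ref{a3}, the function $g(D,z)=f_u(D,z)-Pf_u(D)$ satisfies
\[
\frac1N\sum_{n=1}^Ng(\Dv_n,Z_{n+1})\to0\quad\text{a.s.},\qquad\qquad\E g(\Dv_n,Z_{n+1})\to0 .
\]
\end{lemma}
\begin{IEEEproof}
Define the stationary sequence
\[
\xi^h_n=\Big\|\frac1h\sum_{j=1}^h\Lc(Z_{n+j}\mid Z_{\le n})-P\Big\|_\TV .
\]
We first show that $\E\xi^h_0\to0$ as $h\to\infty$. Fix $k$. Let $p$ be the density of the absolutely continuous part of $\Lc(Z_1,Z_{\le-k})$ with respect to the product of its marginals, and let $p_t(z)=p(z,Z_{\le t-k-1})$. Then $\Lc(Z_t\mid Z_{\le t-k-1})$ equals $p_tP$ plus a nonnegative measure of expected mass at most $\tau_k$. Also, $\bar p:=\E p_t$ satisfies $\bar p\le1$ and $\int(1-\bar p)\,dP\le\tau_k$.

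For $P$-almost every $z$, the ergodic theorem gives $\E|h^{-1}\sum_{t=k+1}^{k+h}p_t(z)-\bar p(z)|\to0$. These expectations are at most $2$. Integrating over $z$ gives
\[
\limsup_{h\to\infty}\ \E\Big\|\frac1h\sum_{t=k+1}^{k+h}\Lc(Z_t\mid Z_{\le t-k-1})-P\Big\|_\TV\le2\tau_k .
\]
By Jensen's inequality, the bound is preserved when each conditioning is reduced to $Z_{\le0}$. Moving the range of summation to $[h]$ costs at most $k/h$. Letting $k\to\infty$ proves that $\E\xi_0^h\to0$.

Since $f_u$ takes values in $[0,1]$,
\begin{equation}\label{ahead}
\Big|\frac1h\sum_{j=1}^h\E[g(\Dv_n,Z_{n+j})\mid Z_{\le n}]\Big|\le\xi_n^h .
\end{equation}
Fix $j$. By stability, $\sup_z|g(\Dv_{n+j-1},z)-g(\Dv_n,z)|\to0$. So the Ces\`aro means of $g(\Dv_n,Z_{n+1})$ and $g(\Dv_n,Z_{n+j})$ differ by $o(1)$. Along each residue class of $n$ modulo $j$, the variables
\[
g(\Dv_n,Z_{n+j})-\E[g(\Dv_n,Z_{n+j})\mid Z_{\le n}]
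\]
are bounded martingale differences, so their Ces\`aro means vanish almost surely. Average over $j\le h$, use~\eqref{ahead}, and apply the ergodic theorem to $\xi_n^h$. This gives $\limsup_N|N^{-1}\sum_{n\le N}g(\Dv_n,Z_{n+1})|\le\E\xi_0^h$, and the first claim follows.

By stationarity, $\E g(\Dv_n,Z_{n+j})=\E g(Z_{2-j:n+1-j},Z_{n+1})$. Both $Z_{2-j:n+1-j}$ and $\Dv_n$ arise from $Z_{2-j:n}$ by $j-1$ deletions. Hence this expectation differs from $\E g(\Dv_n,Z_{n+1})$ by $o(1)$. Now~\eqref{ahead} gives $\limsup_n|\E g(\Dv_n,Z_{n+1})|\le\E\xi_0^h$, which proves the second claim.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{t1}]
We first show that $\Delta_u(\Dv_n)\to0$ almost surely for each $u$.

Under (a), apply Lemma~\ref{l3} to $\Phi_n=\Delta_u$. Changing one coordinate changes it by at most $2\beta_n+1/n=O(1/n)$. To verify~\eqref{hyp}, draw $D=(z_1,\dots,z_n)$ from an $\ell$-block law $Q$. Let $D'$ be $D$ with the block containing $i$ resampled independently, and let $z_i'$ be its $i$th entry. Then $(D',z_i)$ and $(D,z_i')$ have the same law, and $z_i'$ is independent of $D$. Hence
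\[
|\E f_u(D,z_i)-\E f_u(D,z_i')|\le\ell\beta_n .
\]
Averaging over $i$ gives $|\int\Delta_u\,dQ|\le\|\bar Q-P\|_\TV+\ell\beta_n$.

Under (b), let $R_n=o(\sqrt n)$ bound the norms of the predictors. Choose $b\ge0$ with $P(|y|>b)\le u$. Since $\|\mu\|_\infty\le\|\mu\|_\Hc$, we have $0\le q_u(D)\le R_n+b$. Therefore $|\Delta_u|\le\Phi_n$, where
\[
\Phi_n(D)=\sup_{\|\mu\|_\Hc\le R_n,\ 0\le t\le R_n+b}\Big|\frac1n\sum_{i=1}^nF_{\mu,t}(z_i)-\int F_{\mu,t}\,dP\Big|,\qquad
F_{\mu,t}(z)=\chi\Big(\frac{y-\mu(x)-t}\gamma\Big)+\chi\Big(\frac{\mu(x)-t-y}\gamma\Big).
\]
The functions $F_{\mu,t}$ take values in $[0,1]$, so one coordinate changes $\Phi_n$ by at most $1/n$. Under an $\ell$-block law, the coordinates in each residue class modulo $\ell$ are independent. We symmetrize each class with random signs $\varepsilon_i$, at the cost of a factor $2$. Each of the two terms of $F_{\mu,t}(z_i)$ is a $1/\gamma$-Lipschitz function of $\mu(x_i)\pm t$, with a value in $[0,1]$ at zero. By the contraction inequality~\cite[Thm.~4.12]{lt}, the expected supremum of its signed sum over a class is at most
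\[
\sqrt n+\frac2\gamma\E\sup_{\mu,t}\Big|\sum_i\varepsilon_i(\mu(x_i)\pm t)\Big|\le\sqrt n\Big(1+\frac{2(2R_n+b)}\gamma\Big).
\]
Thus $\int\Phi_n\,dQ\le\|\bar Q-P\|_\TV+4\ell\,(1+2(2R_n+b)/\gamma)/\sqrt n$, and Lemma~\ref{l3} applies again.

In both cases, Lemma~\ref{l2} shows that almost surely~\eqref{sand} holds for $D=\Dv_n$ and all large $n$. Integrating~\eqref{sand} against $P$ and using~\eqref{mean} puts every limit point of $P_e(\Dv_n)$ in $[\alpha-2\eta,\alpha+\eta]$. Evaluating~\eqref{sand} at $z=Z_{n+1}$ and using Lemma~\ref{l4} does the same for the left sides of~\eqref{g2} and~\eqref{g3}. Finally, let $\eta\to0$ along a sequence.
\end{IEEEproof}

\section{Proof for Sharpness}
In the construction, a few covariates carry a record of earlier observations. The algorithm uses these records to reproduce the earlier responses. It is stable because each record appears many times.

\smallskip
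\begin{IEEEproof}[Proof of Theorem~\ref{t2}]
(a) Set $n_0=1$. Recursively choose $n_j$ so that $r_j=\lceil4/c_{n_j}\rceil$ satisfies
\begin{equation}\label{choice}
n_{j-1}<r_j\le\frac{n_j}{2^{j+1}j^2},\qquad\qquad 2n_j^24^{-n_j}+n_j\exp\Big(-\frac{n_j}{2^{j+3}j^2}\Big)\le2^{-j}.
\end{equation}
This is possible because $c_n\to0$ and $\limsup nc_n=\infty$. Let $[v]_j$ denote $v$ rounded down to a multiple of $4^{-n_j}$.

\emph{The process.} Let $\zeta_t,Y_t,J_t$, $t\in\mathbb Z$, be independent, with $\zeta_t$ and $Y_t$ uniform on $[0,1)$ and $\P(J_t=j)=2^{-j}$ for $j\ge1$. If $J_t=j$, the \emph{record} at time $t$ consists of the level $j$ and the pairs $([\zeta_s]_j,[Y_s]_j)$ for $t-n_j\le s<t$. There are countably many possible records. Encode the record as an integer $S_t$, and let $X_t=S_t+\zeta_t$.

The process $(X_t,Y_t)$ is a stationary function of an i.i.d.\ sequence, so it is ergodic. Given $J_1$ and all variables up to time $0$, the pair $Z_1$ is uniform on a unit square. So $\Lc(Z_1\mid Z_{\le0})$ has a density bounded by one, and Assumption~\ref{a3} holds. Also, $Y_1$ is uniform and independent of $(Z_{\le0},X_1)$, which gives Assumption~\ref{a2}.

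\emph{The algorithm.} Let $x$ have fractional part $v$. The level-$j$ \emph{vote} of a training point for $x$ is the largest $y$ such that its record has level $j$ and lists $([v]_j,y)$. The vote is $0$ if there is no such $y$. Let $T_j(D,x)\in[0,1]$ be the mean of the $r_j$ largest votes, padded with zeros if necessary. For $D\in\Zc^n$, let
\[
\hat\mu_D(x)=\sum_jw_j(n)\,T_j(D,x),\qquad w_j(n)=\min\Big\{1,\frac{(n-r_j)_+}{r_j},\frac{(n_j-n)_+}{r_j}\Big\}.
\]
This algorithm is symmetric. A deletion from $D\in\Zc^n$ affects the $j$th term only if $r_j<n\le n_j$, and these ranges are disjoint. It changes each of $w_j$ and $T_j$ by at most $1/r_j$. The total change is at most $2/r_j\le c_{n_j}/2\le c_n/2$, so Assumption~\ref{a1} holds.

For $n$ in the $j$th range, the level-$j$ records in $\Dv_n$ list at most $2n_j$ distinct values $[\zeta_s]_j$. So an independent covariate $X$ has $\E\hat\mu_{\Dv_n}(X)\le2n_j4^{-n_j}\le2^{-n}$. Outside these ranges the predictor is zero. Hence $\psi^{\rm out}_{m,n}\le2^{1-n}$.

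\emph{Failure of coverage.} Let $\Omega_j$ be the event that both of the following hold:
\begin{itemize}
\item the values $[\zeta_s]_j$, $-n_j<s\le n_j$, are distinct;
\item every run of $\lceil n_j/j^2\rceil$ consecutive times in $[n_j]$ contains at least $r_j$ records of level $j$.
\end{itemize}
A binomial variable with mean $m$ falls below $m/2$ with probability at most $e^{-m/8}$. A union bound and~\eqref{choice} therefore give $\P(\Omega_j^c)\le2^{-j}$. So almost surely $\Omega_j$ holds for all large $j$.

Suppose that $\Omega_j$ holds and $n_j/j\le n\le n_j/2$, so that $w_j(n)=1$. Let $i\le n-\lceil n_j/j^2\rceil$. Every level-$j$ vote for $X_i$ is $0$ or $[Y_i]_j$, and at least $r_j$ training points after time $i$ vote $[Y_i]_j$. Thus $\hat\mu_{\Dv_n}(X_i)=[Y_i]_j$. The remaining indices form a fraction at most $1/j+1/n$ of the sample, so $\hat q_{\Dv_n}\le4^{-n_j}$ for large $j$.

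By Lemma~\ref{l1}, there is a deterministic sequence $\delta_j\to0$ such that, on $\Omega_j$ and for large $j$, we have $\hat C_{\Dv_n}(x)\subseteq\hat\mu_{\Dv_n}(x)+[-\delta_j,\delta_j]$ for all these $n$ and all $x$. Hence $P_e(\Dv_n)\ge1-2\delta_j$ on $\Omega_j$, and the probability in~\eqref{g3} is at least $1-2\delta_j-2^{-j}$.

For fixed $\delta>0$, the indicators of $|Y_{n+1}-\hat\mu_{\Dv_n}(X_{n+1})|\le\delta$ have conditional means at most $2\delta$ given $Z_{\le n}$. By the martingale strong law, their running average has limit superior at most $2\delta$. The indices $n<n_j/j$ are a vanishing fraction of those up to $N=\lfloor n_j/2\rfloor$. So the average in~\eqref{g2} tends to $1$ along these $N$.

\smallskip
(b) With the same $\zeta_t$ and $Y_t$, let $X_t=(\zeta_t,(\zeta_{t-s},Y_{t-s})_{s\ge1})$. This process is ergodic, and $Y_1$ is again uniform and independent of $(Z_{\le0},X_1)$. Let $x$ have first coordinate $v$. The vote of a training point for $x$ is now the $y$ in the first pair $(v,y)$ listed in its covariate, or $0$ if there is none. Let $N_D(x,u)$ be the number of votes exceeding $u$, and let
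\[
\hat\mu_D(x)=\int_0^1\min\Big\{1,\frac{2N_D(x,u)}{\alpha n}\Big\}\,du .
\]
A deletion changes this by at most $2/(\alpha n)+1/n$. Almost surely the $\zeta_t$ are distinct, and then $\hat\mu_{\Dv_n}(X_i)=Y_i$ for all $i\le n-\alpha n/2$. So $\hat q_{\Dv_n}=0$ for all large $n$. By Lemma~\ref{l1}, the regions lie within $\rho_n$ of the prediction. The argument of part (a) now shows that all three quantities converge to $1$.
\end{IEEEproof}

\section{Proof for Arbitrary Stability Rates}
Sufficiency rests on a second-moment argument, in the spirit of those for independent data~\cite{be,fv}.

\smallskip
\begin{lemma}\label{l5}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and $\sigma_k\to0$. Let $\Dv_n$ consist of the observations at any $n$ distinct deterministic times, and let $I_n$ be any deterministic intervals with $|I_n|\to\infty$. Then
\[
\E\Big|\frac1{|I_n|}\sum_{t\in I_n}f_u(\Dv_n,Z_t)-Pf_u(\Dv_n)\Big|\to0 .
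\]
\end{lemma}
\begin{IEEEproof}
Fix $\eps>0$, and choose $k$ with $\sigma_k\le\eps$. Let $S_t$ be $Z_t$ with its response rounded to the grid $\eps\gamma\mathbb Z$, and let $P_S$ be its law. The function $f_u(D,(x,y))$ is defined for all real $y$ and is $1/\gamma$-Lipschitz in $y$. So replacing $Z_t$ by $S_t$ in its second argument, and $P$ by $P_S$, costs at most $2\eps$.

Let $V_t=(Z_{t+s})_{|s|>k}$. The grid is countable, so Remark~\ref{r1} gives $\sing(S_0;V_0)\le\eps$. Simple functions built from rectangles are dense in $L^1(P_S\otimes\Lc(V_0))$. Hence there are a finite partition and a function $p(s,v)$, depending on $s$ only through its cell, such that
\begin{equation}\label{approx}
\Big|\E F(S_0,V_0)-\int Fp\ d\big(P_S\otimes\Lc(V_0)\big)\Big|\le2\eps\qquad\text{whenever }|F|\le1 .
\end{equation}

Let $\bar f(D,\cdot)$ be the conditional expectation of $f_u(D,\cdot)$ under $P_S$ given this partition. The average of $\bar f(\Dv_n,S_t)$ over $I_n$ differs from $P_Sf_u(\Dv_n)$ by at most the sum of the absolute errors of the cell frequencies. This sum tends to zero in mean, by stationarity and the ergodic theorem.

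It remains to treat $g=f_u-\bar f$. Let $G=|I_n|^{-1}\sum_{t\in I_n}g(\Dv_n,S_t)$, so that
\[
\E G^2=\frac1{|I_n|}\sum_{t\in I_n}\E[G\,g(\Dv_n,S_t)].
\]
Fix $t$. Let $G'$ and $\Dv_n'$ be computed after overwriting $Z_{t-k:t+k}$ by a fixed point of $\Zc$. They are functions of $V_t$, and
\[
|G-G'|\le(2k+1)(2\beta_n+2/|I_n|),\qquad\|g(\Dv_n,\cdot)-g(\Dv_n',\cdot)\|_\infty\le2(2k+1)\beta_n .
\]
The function $g(\Dv_n',\cdot)$ integrates to zero on each cell, and $|G'|,|g|\le1$. So~\eqref{approx} and stationarity give $|\E[G'g(\Dv_n',S_t)]|\le2\eps$. Hence $\E G^2\le2\eps+o(1)$. The limit superior in the lemma is therefore at most $2\eps+\sqrt{2\eps}$, and $\eps$ is arbitrary.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{t3}]
\emph{(i) implies (ii).} The training times form at most two intervals. An interval shorter than $\sqrt n$ contributes at most $n^{-1/2}$ to $\Delta_u(\Dv_n)$, and Lemma~\ref{l5} applies to the longer ones. So $\Delta_u(\Dv_n)\to0$ in probability, and~\eqref{sand} holds with probability tending to one. Integrate~\eqref{sand} against $P$, or average it over $H_n$ and apply Lemma~\ref{l5}. By~\eqref{mean}, both quantities in (ii) lie within $2\eta$ of $\alpha$ with probability tending to one.

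\smallskip
\emph{(ii) implies (i).} The sequence $\sigma_k$ is nonincreasing. Suppose that its limit is positive. We construct a stable algorithm that recognizes some test covariates from the surrounding training data and mispredicts them.

\emph{Step 1: Constants.} For each $k$, choose a set $N_k$ that is null for $\Lc(X_0)\otimes\Lc((Z_t)_{|t|>k})$ and has joint probability $\sigma_k$. Adding to $N_k$ the preimages of all $N_{k'}$ with $k'>k$ keeps it null. We may thus assume that the events $\{(X_0,(Z_t)_{|t|>k})\in N_k\}$ decrease to an event $E$ with $\P(E)>0$. Let $E_t$ be its translate to time $t$.

Choose $\mu_0$ in the support of $\Lc(Y_0\mid E)$. The function $\bar F(v)=\P(|Y_0-\mu_0|>v)$ is continuous, with $\bar F(0)=1$. Take $q>0$ with $\bar F(q)=\alpha$. Then $\theta:=\P(E,\,|Y_0-\mu_0|\le q)$ is positive. Fix $0<\delta<\min(\alpha,\theta/2)$. Choose $q'>q$ with $\bar F(q')=\alpha-\delta$, and $K>q'$ with $\bar F(K-q')\le\delta$.

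\emph{Step 2: Tests on disjoint sets of times.} Fix $M\ge2$, and let $\eps=M^{-8}$ and $k_0=M$. For $i=1,\dots,M^2$ in turn, approximate $N_{k_{i-1}}$ by a finite union $B_i$ of cylinder rectangles, with error at most $\eps^2$ under both the joint law and the product law. It involves only $x$ and $w=(z_s)_{k_{i-1}<|s|\le k_i}$, for some $k_i>k_{i-1}$.

Remove from $B_i$ all points whose section $\{x:(x,w)\in B_i\}$ has $\Lc(X_0)$-measure greater than $\eps$. By Markov's inequality, the values of $w$ concerned have probability at most $\eps$. Now \emph{every} section of $B_i$ has measure at most $\eps$. Moreover, outside an event of probability $2\eps M^2$, the event $E$ implies that $(X_0,(Z_s)_{k_{i-1}<|s|\le k_i})\in B_i$ for all $i$.

\emph{Step 3: The algorithm.} Choose even integers $n_M\ge2k_{M^2}$, increasing so quickly that the ranges $[n_M-M^2,n_M+M^2]$ are disjoint. At sample size $n_M$, use a test block $H$ of length $M$ with $n_M/2$ training times on each side. Use any layouts with $h_n\to\infty$ at the other sample sizes.

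Let $\Sc_x$ be the set of $n_M$-tuples $(z_s)$, indexed by the training times, for which some $t\in H$ satisfies
\[
(x,(z_{t+s})_{k_{i-1}<|s|\le k_i})\in B_i\qquad\text{for all }i\le M^2 .
\]
For a tuple $D$ of any length, let $d_M(D,x)\in[0,\infty]$ be the least number of insertions and deletions that turn $D$ into a member of $\Sc_x$. It depends on $x$ and on the entries of $D$ only through finite partitions, so it is measurable. By the pigeonhole principle, some $a_M\in\{0,\dots,M-1\}$ satisfies
\begin{equation}\label{pigeon}
\frac1M\sum_{t\in H}\P\big(a_MM<d_M(\Dv_{n_M},X_t)<(a_M+1)M\big)\le\frac1M .
\end{equation}
Define
\[
\hat\mu_D(x)=\mu_0+K\sum_{M\ge2}\chi\big(a_M+1-d_M(D,x)/M\big).
\]
The $M$th term vanishes unless $d_M(D,x)<M^2$, which forces the length of $D$ to differ from $n_M$ by less than $M^2$. A deletion changes this term by at most $K/M$. So Assumption~\ref{a1} holds.

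\emph{Step 4: The predictor equals $\mu_0$ at most fresh covariates.} Let $D$ have length $n_M$, and suppose that $d_M(D,x)<M^2$. Take a nearest $D'\in\Sc_x$ and a corresponding $t\in H$. Each of the $M^2$ tests reads two runs of consecutive entries of $D'$, and all these runs are disjoint. As $D'$ is edited into $D$, each edit destroys at most one run and moves the others by at most one position. So for some $i$, both runs appear intact in $D$, each displaced by less than $M^2$.

Thus $x$ lies in a section of $B_i$ determined by $D$, $t$, $i$, and the two displacements. For given $D$, there are at most $M\cdot M^2\cdot(2M^2)^2$ such sections. Hence
\begin{equation}\label{fresh}
P\big(\{(x,y):\hat\mu_D(x)\ne\mu_0\}\big)\le4M^7\eps=4/M .
\end{equation}

\emph{Step 5: Contradiction.} Assume (ii), and let $n=n_M$ with $M\to\infty$. If $\hat q_{\Dv_n}+\rho_n>q'$, then Lemma~\ref{l1} and~\eqref{fresh} give
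\[
P_e(\Dv_n)\le\bar F(q'-2\rho_n)+4/M\to\alpha-\delta .
\]
Since $P_e(\Dv_n)\to\alpha$ in probability, we have $\hat q_{\Dv_n}+\rho_n\le q'$ with probability tending to one. On this event, every test point with score greater than $q'$ is missed.

By~\eqref{pigeon} and Step 2, the following holds for $t\in H$ outside events whose average probability is $o(1)$: the prediction at $X_t$ is $\mu_0$ or $\mu_0+K$, and it is $\mu_0+K$ on $E_t$. A point with prediction $\mu_0+K$ is missed unless $|Y_t-\mu_0|\ge K-q'$, which has probability at most $\delta$. A point with prediction $\mu_0$ is missed if $|Y_t-\mu_0|>q'$. So the expected fraction of misses on $H$ is at least
\[
\P\big(E\cup\{|Y_0-\mu_0|>q'\}\big)-\delta-o(1)\ \ge\ \alpha+\theta-2\delta-o(1).
\]
Since $\theta>2\delta$, this contradicts (ii).
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Corollary~\ref{c1}]
We use the classical interpolation argument for stationary sequences~\cite{rozanov}. Since $W$ has a nonzero spectral density, it is ergodic and its finite covariance matrices are nonsingular. In particular, Assumption~\ref{a2} holds. Identify $W_s$ with $e^{is\lambda}\in L^2(\phi)$. The variables $(Z_t)_{|t|>k}$ reveal exactly the $W_s$ with $s<-k$ or $s>k-p$. Let $\mathcal M_k$ be their closed span. By Gaussianity, $\sigma_k=1$ if some nonzero linear combination of the coordinates of $X_0$ lies in $\mathcal M_k$. Otherwise $X_0$ has a conditional Lebesgue density, and $\sigma_k=0$.

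If $\sigma_k=0$ for some $k$, there is a nonzero $g\in L^2(\phi)$ orthogonal to $\mathcal M_k$. The integrable function $T=g\phi$ has only finitely many nonzero Fourier coefficients. So it is a nonzero trigonometric polynomial, and $\int|T|^2/\phi=\int|g|^2\phi<\infty$.

Conversely, let $T$ be as in the statement, with frequencies in $[-d,d]$. For large $k$, the functions $e^{ij\lambda}T/\phi$ with $|j|\le p+d$ lie in $L^2(\phi)$ and are orthogonal to $\mathcal M_k$. Suppose that a linear combination $A$ of $e^{-i\lambda},\dots,e^{-ip\lambda}$ lies in $\mathcal M_k$. Then $\int A\bar Te^{-ij\lambda}\,d\lambda=0$ for all $|j|\le p+d$. Hence $A\bar T=0$, and so $A=0$. Thus $\sigma_k=0$ for large $k$, and Theorem~\ref{t3} completes the proof.
\end{IEEEproof}

\end{document}
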